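# Compact Formulations for Networks with Integer Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the single-commodity network design model in which capacity is bought in batches of one common size, and the number of batches on each arc is an integer variable with an arbitrary upper bound. We determine the minor-closed classes of graphs on which this polyhedron has extended formulations of polynomial size. They are the classes that exclude some $K_{2,t}$ and some twisted ladder, and they include the outerplanar graphs. The size bound does not depend on the demands, the upper bounds or the batch size. On every other minor-closed class, some networks with $m$ arcs require size $2^{\Omega(\sqrt m)}$ and optimization is NP-hard. The main tool is a theorem on mixed integer sets defined by a totally unimodular matrix with $n$ columns. For every right-hand side, the convex hull of such a set is an affine section of its group relaxation modulo any integer $q\ge 4n^3$.

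## 1 Introduction

Many cutting planes for network design are obtained by merging the nodes on each side of a cut, which leaves a single node model. Klabjan and Nemhauser (2002) considered this model when the number of batches of capacity on an arc is a bounded integer variable. For batches of equal size they described its convex hull completely. We ask how much of a network can be left unmerged before the convex hull ceases to have a short description. The question also covers lot-sizing with batch production and facility location with several facilities per site, since both are network design problems on particular graphs.

Let $(V,E)$ be a directed graph with $m\ge2$ arcs and no loops, whose underlying simple graph $G$ is connected. Parallel arcs are allowed. We consider

$$
S=\Big\{(y,x)\in\mathbb R^{2m}_+:\ \sum_{e\in\delta^-(i)}y_e-\sum_{e\in\delta^+(i)}y_e=b_i\ \ (i\in V),\quad y_e\le a_ex_e,\ \ x_e\le v_e\ \ (e\in E),\quad x\text{ integer}\Big\}
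$$

and $P=\operatorname{conv}(S)$. The demands $b_i$ are rational and sum to zero, the capacities $a_e$ are positive integers, and each $v_e$ is a positive integer or $\infty$. An uncapacitated arc is modeled by taking $v_e=\infty$ and projecting out $x_e$.

For equal capacities, the single node hull was found by Padberg, Van Roy and Wolsey (1985) for binary variables, by Atamtürk (2002) for unbounded variables, and by Klabjan and Nemhauser (2002) for arbitrary bounds. Atamtürk, Gómez and Küçükyavuz (2016) derive inequalities from three-node networks. Hull results for larger networks mostly concern lot-sizing. Following the algorithm of Florian and Klein (1971), extended formulations were given by Pochet and Wolsey (1993), by Van Vyve (2006) for backlogging, and by Wolsey and Yaman (2021) for production and sales. Van Vyve (2007) gives a polynomial algorithm for backlogging with arbitrary bounds on the numbers of batches. Angulo and Van Vyve (2017) give a pseudo-polynomial formulation for fixed-charge transportation on trees, and Erickson, Monma and Veinott (1987) solve uncapacitated problems on certain planar networks. On general graphs the problem is NP-hard with one source and one sink, see Chopra, Gilboa and Sastry (1998).

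We settle the question for equal capacities on all minor-closed classes of graphs. The *twisted ladder* $L_t$ has nodes $(k,1),(k,2)$ for $k=0,\dots,t$, and both nodes of layer $k-1$ are adjacent to both nodes of layer $k$. If a class excludes $K_{2,t}$ and $L_t$ for some $t$, then $P$ has an extended formulation of size polynomial in $m$, for all $b$ and $v$. Otherwise it does not. To our knowledge the positive result is new even for outerplanar graphs.

The main difficulty comes from the general integer variables. A dynamic program that records flow values has a number of states that grows with $b$ and $v$. Proximity theorems confine the flows to a short interval, but the interval depends on the objective function, so they do not directly give a formulation. We show that it is enough to record flows modulo a small number and to keep the flow equations as linear constraints.

Relaxing equations to congruences is due to Gomory (1969). Bell and Shapiro (1977) combined this with Lagrangian duality and enlarged the group until the duality gap of a given instance closed. The closest result to ours is by Eisenbrand and Rothvoss (2025). For pure integer programs with an arbitrary matrix, they show that the integer hull depends affinely on the right-hand side within each residue class of a suitable modulus. They give no polynomial bound on the modulus. Our theorem is restricted to totally unimodular matrices, but it allows continuous variables and has a polynomial modulus, which is what a compact formulation needs.

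Section 2 proves the theorem on group relaxations, and Section 3 uses it to construct an extended formulation of $P$. Section 4 bounds the number of bonds in graphs that have neither of the two minors. Lower bounds are given in Section 5. Section 6 contains the classification and its consequences.

### Basic Properties

An *extended formulation* of $P$ is a linear system whose solution set projects onto $P$. Its *size* is the number of variables and constraints. A *bond* of $G$ is a partition of $V$ into two nonempty sets, called its *sides*, each of which induces a connected subgraph. Let $\beta(G)$ be the number of bonds. We write $g$ and $\ell$ for the greatest common divisor and the least common multiple of the capacities, and $\kappa=\ell/g$. Thus $\kappa=1$ when the capacities are equal. For $U\subseteq V$ let $b(U)=\sum_{i\in U}b_i$.

Call $(y,x)\in S$ *basic* if the arcs with $0<y_e<a_ex_e$ contain no cycle when directions are ignored. Two arcs with the same ends count as a cycle.

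**Proposition 1.** *$P$ is the convex hull of the basic points of $S$.*

*Proof.* For fixed $x$ the feasible $y$ form a polytope. If the arcs strictly between their bounds contain a cycle, flow can be sent around it in either direction, so $y$ is not a vertex. □

The following two facts are standard, see Schrijver (1986) and Rockafellar (1969).

**Proposition 2.** *Let $M$ be a totally unimodular matrix with $n$ columns.*

1. *If $M\xi$ is integral, then $\xi$ is a convex combination of integer vectors $p$ with $Mp=M\xi$ and $\lfloor\xi\rfloor\le p\le\lceil\xi\rceil$.*
2. *If $M\xi=0$, then $\xi$ is a positive combination of at most $n$ nonzero vectors $c\in\{0,\pm1\}^n$ such that $Mc=0$ and $c_i\xi_i>0$ whenever $c_i\ne0$.*

The single node model suggests the approach.

**Example.** Take two nodes and arcs $0,1,\dots,n$ from the first to the second, all of capacity $a$. Arc $0$ is uncapacitated and serves as a slack. Let the demand be $ka-\lambda$, where $k$ is an integer and $0<\lambda<a$. Write $s_e=ax_e-y_e$. The nontrivial inequalities in the description of Klabjan and Nemhauser (2002) can be rewritten as

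$$
\frac1{\lambda}\sum_{e\in C}s_e+\frac1{a-\lambda}\sum_{e\notin C}y_e\ge1,\qquad C\subseteq\{1,\dots,n\}.
$$

Their validity uses only nonnegativity and the congruence $\sum_{e\in C}s_e-\sum_{e\notin C}y_e\equiv\lambda \pmod a$. Neither $k$ nor $v$ appears. □

## 2 Group Relaxations

Let $M$ be a totally unimodular matrix with $n$ columns, let $d$ be a real vector, and let $\Theta\subseteq[0,1)^n$ be an arbitrary set. Write $\{z\}=z-\lfloor z\rfloor$. For a positive integer $q$ define

$$
\begin{aligned}
X&=\{z\in\mathbb R^n_+:\ Mz=d,\ \{z\}\in\Theta\},\\
R&=\{r\in[0,q)^n:\ Mr\equiv d \pmod q,\ \{r\}\in\Theta\}.
\end{aligned}
$$

The congruence means that $(Mr-d)/q$ is integral. An ordinary mixed integer set is obtained when $\Theta$ requires certain coordinates to be zero. The set $\operatorname{conv}(R)+\mathbb R^n_+$ is the convex hull of the group relaxation of $X$ modulo $q$. We will prove that for $q\ge4n^3$ its intersection with $\{z:Mz=d\}$ is $\operatorname{conv}(X)$.

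For the next two lemmas fix a point $\bar z$ such that

$$
M\bar z=d,\qquad \bar z\ge\sum_k\lambda_kr^k, \tag{1}
$$

where the sum is a finite convex combination of points $r^k\in R$ with all $\lambda_k>0$. Let $\theta^k=\{r^k\}$ and $J=\{i:\bar z_i<n+1\}$. A family of real vectors $(z^k)$ is *admissible* if

$$
\sum_k\lambda_kz^k=\bar z,\qquad Mz^k=d\ \text{ for all }k,\qquad z^k_i\ge\theta^k_i\ \text{ for all }k\text{ and all }i\in J .
$$

**Lemma 1.** *If $q\ge4n^3$, then an admissible family exists.*

*Proof.* We first find, for each $k$, a vector $\delta^k$ such that

$$
M(r^k-\delta^k)=d,\qquad \delta^k_i\ge0\ \text{ and }\ r^k_i-\theta^k_i\ge\Big(1-\frac1n\Big)\delta^k_i\quad\text{for all }i\in J. \tag{2}
$$

Fix $k$ and omit it from the notation. Let $\xi=(r-\bar z)/q$. Since $M\xi$ is integral, Proposition 2 gives a random integer vector $p$ with mean $\xi$, $Mp=M\xi$ and $\lfloor\xi\rfloor\le p\le\lceil\xi\rceil$.

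Let $J_0=\{i\in J:r_i\le2n\}$. For $i\in J_0$ both $r_i$ and $\bar z_i$ lie in $[0,2n]$, so $|\xi_i|\le 2n/q\le1/(2n^2)$. The probability that $p_i\ne0$ equals $|\xi_i|$. Hence the event $\mathcal E$ that $p_i=0$ for all $i\in J_0$ has probability at least $1-1/(2n)$. Define $\delta=q\,\mathbb E[p\mid\mathcal E]$. Then $M\delta=Mr-d$. For $i\in J_0$ we have $\delta_i=0$, so (2) holds for these indices.

If $i\in J\setminus J_0$, then $\xi_i>0$, and therefore $p_i\ge0$ in every outcome. It follows that

$$
0\le\Big(1-\frac1{2n}\Big)\delta_i\le q\xi_i\le r_i .
$$

Since $r_i>2n$ and $\theta_i<1$, we get

$$
r_i-\theta_i\ge\Big(1-\frac1{2n}\Big)r_i\ge\Big(1-\frac1{2n}\Big)^2\delta_i\ge\Big(1-\frac1n\Big)\delta_i .
$$

This proves (2).

Thus $r^k-\delta^k$ satisfies the equations, and it falls short of $\theta^k_i$ by at most $\delta^k_i/n$ for $i\in J$. We remove the shortfall by using

$$
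h=\bar z-\sum_k\lambda_k(r^k-\delta^k).
$$

We have $Mh=0$, and (1) gives $h_i\ge\sum_k\lambda_k\delta^k_i\ge0$ for $i\in J$. The numbers

$$
\mu_k=\frac1n\sum_{i\in J:\,h_i>0}\frac{\delta^k_i}{h_i}
$$

therefore satisfy $\sum_k\lambda_k\mu_k\le1$. Increase all of them by the same amount so that this sum equals one. For $i\in J$ we have $\mu_kh_i\ge\delta^k_i/n$, also when $h_i=0$, because then $\delta^k_i=0$. By (2), the vectors $z^k=r^k-\delta^k+\mu_kh$ form an admissible family. □

The second lemma restores the bounds outside $J$. It is a variant of the proximity argument of Cook, Gerards, Schrijver and Tardos (1986).

**Lemma 2.** *If an admissible family exists, then there is one with $z^k\ge\theta^k$ for all $k$.*

*Proof.* The admissible families form a closed set, so one of them minimizes $\sum_k\lambda_k\|z^k\|_2^2$. We claim that it satisfies $\|z^k-z^l\|_\infty\le n$ for all $k,l$.

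Suppose not, and decompose $z^k-z^l$ as in Proposition 2. Some vector $c$ in the decomposition has a coefficient larger than one. Hence $c_i(z^k_i-z^l_i)>1$ whenever $c_i\neq0$. For small $\epsilon>0$ replace $z^k$ by $z^k-\epsilon c/\lambda_k$ and $z^l$ by $z^l+\epsilon c/\lambda_l$. The equations and the weighted average are preserved.

If $i\in J$ and $c_i=1$, the coordinate that decreases is $z^k_i$, and $z^k_i>z^l_i+1\ge1>\theta^k_i$. The case $c_i=-1$ is symmetric. So the new family is admissible. The objective changes by $-2\epsilon\,c\cdot(z^k-z^l)+O(\epsilon^2)<0$, which is a contradiction.

By the claim, $\|z^k-\bar z\|_\infty\le n$ for all $k$. For $i\notin J$ this gives $z^k_i\ge1>\theta^k_i$. □

**Theorem 1.** *If $M$ is totally unimodular and $q\ge4n^3$ is an integer, then*

$$
\operatorname{conv}(X)=\{z:Mz=d\}\cap\big(\operatorname{conv}(R)+\mathbb R^n_+\big).
$$

*Proof.* If $z\in X$, then its vector $r$ of residues modulo $q$ belongs to $R$, and $z\ge r$. This gives one inclusion.

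Conversely, let $\bar z$ satisfy (1). By Lemmas 1 and 2, $\bar z=\sum_k\lambda_kz^k$ with $Mz^k=d$ and $z^k\ge\theta^k$. The vector

$$
M(z^k-\theta^k)=(d-Mr^k)+M\lfloor r^k\rfloor
$$

is integral. By Proposition 2, $z^k-\theta^k$ is a convex combination of nonnegative integer vectors $p$ with $M(\theta^k+p)=d$. Each $\theta^k+p$ belongs to $X$. Hence $\bar z\in\operatorname{conv}(X)$. □

In particular, the inequalities that must be added to $Mz=d$ depend on $d$ only through its residue modulo $q$. The modulus has to grow at least linearly with $n$.

**Example.** Let $n=4q+2$ and take the equations $z_1+\dots+z_{4q}=q$ and $z_{n-1}+z_n=\frac12$. Let $\Theta$ consist of $r^1=(0,\dots,0,\frac12)$ and $r^2=(\frac12,\dots,\frac12,0)$. Both points belong to $R$, and their midpoint satisfies the equations with $z_{n-1}=\frac14$. No point of $X$ has fractional part $r^2$, so $z_{n-1}=0$ throughout $\operatorname{conv}(X)$. □

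## 3 An Extended Formulation

We now describe the group relaxation of $S$ by a dynamic program. The passage from a dynamic program to a linear system is standard, see Martin, Rardin and Campbell (1990) and Kolman and Koutecký (2015). Listing the fractional parts that occur at extreme points is also a known device, see Conforti, Di Summa, Eisenbrand and Wolsey (2009).

Let $Q=256m^3\ell$. For a real number $\alpha$, let $[\alpha]\in[0,Q)$ be its residue modulo $Q$. We use the same notation for vectors. Let $\rho$ be the number of distinct residues of $b(U)$ modulo $g$ over all $U\subseteq V$.

### 3.1 States

For $F\subseteq E$, let $\partial F$ be the set of nodes that meet both $F$ and $E\setminus F$. Let $\operatorname{int}F$ be the set of nodes that meet only arcs of $F$.

Suppose that $G$ has a tree decomposition with bags of at most $w\le|V|$ nodes. Attach each arc as a leaf to a bag containing its ends, make the tree binary by copying bags, and remove the branches without arcs. This gives a family $\mathcal F$ of $2m-1$ arc sets with the following properties:

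- It contains $E$.
- Each member with more than one arc is the disjoint union of two members, called its children.
- $|\partial F|\le w$ for all $F\in\mathcal F$.

The *state* of a vector $y$ at $F$ is the vector in $[0,Q)^V$ whose $i$th entry is the residue of the net inflow into $i$ over the arcs of $F$.

**Lemma 3.** *For each $F\in\mathcal F$ there is a list $\Sigma_F$ of at most $(m\kappa\min\{\beta(G),\rho\})^{O(w)}$ vectors that contains the state at $F$ of every basic point. We may take $\Sigma_E=\{[b]\}$.*

*Proof.* Let $(y,x)$ be basic. Its state equals $[b_i]$ on $\operatorname{int}F$ and is zero at nodes that do not meet $F$. Only the entries on $\partial F$ can vary.

Extend the arcs with $0<y_e<a_ex_e$ to a spanning tree $T$. The flow on every arc outside $T$ is a multiple of $g$. Fix $i\in\partial F$. Each arc $e\in T$ at $i$ leads to a component $U_e$ of $T-i$, which we call a *branch* at $i$. A branch is a side of a bond. Summing the flow equations over $U_e$ shows that $e$ contributes $-b(U_e)$, modulo $g$, to the net inflow at $i$. Hence the net inflow at $i$ over $F$ is congruent to $-b(U^i)$ modulo $g$, where $U^i$ is the union of the branches at $i$ whose arcs belong to $F$.

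Each residue modulo $g$ corresponds to $Q/g=256m^3\kappa$ residues modulo $Q$. So there are at most $(256m^3\kappa\rho)^w$ states.

For the bound in terms of $\beta(G)$, call a branch *special* if it contains a node of $\partial F$. A branch $U_e$ that is not special is connected and avoids $\partial F$. It therefore lies in $\operatorname{int}F$ if $e\in F$, and is disjoint from $\operatorname{int}F$ if $e\notin F$. Consequently $U^i$ consists of

- the special branches at $i$ whose arcs belong to $F$, and
- the nodes of $\operatorname{int}F$ that lie in no special branch at $i$.

The number of special branches at $i$ is the degree of $i$ in the smallest subtree of $T$ containing $\partial F$. All leaves of this subtree are in $\partial F$, so these degrees sum to at most $2w$. Thus all the sets $U^i$ are determined by at most $2w$ triples. A triple consists of a node of $\partial F$, a side of a bond, and an indicator of whether the corresponding arc is in $F$. This leaves at most $(4w\beta(G)+1)^{2w}(256m^3\kappa)^w$ states. □

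### 3.2 The Formulation

For $F\in\mathcal F$ with children $F',F''$, introduce a variable $\pi_F(\sigma',\sigma'')$ for each $\sigma'\in\Sigma_{F'}$ and $\sigma''\in\Sigma_{F''}$ with $[\sigma'+\sigma'']\in\Sigma_F$. We say that this variable *produces* the state $[\sigma'+\sigma'']$, and that it *assigns* $\sigma'$ to $F'$ and $\sigma''$ to $F''$.

For an arc $e$, introduce a variable $\pi_e(\eta,\omega)$ for each pair $(\eta,\omega)\in[0,Q)^2$ such that $\omega$ is a multiple of $a_e$ and the flow $\eta$ on $e$ gives a state in $\Sigma_{\{e\}}$. The variable produces that state. There are at most $256m^3\kappa|\Sigma_{\{e\}}|$ such pairs.

The constraints on $\pi$ are the following:

- $\pi\ge0$, and the variables of $E$ sum to one.
- For every $F\ne E$ and $\sigma\in\Sigma_F$, the variables of $F$ that produce $\sigma$ have the same sum as the variables of its parent that assign $\sigma$ to $F$.

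We add the flow equations of $S$ and, for each arc $e$, the inequalities

$$
\begin{aligned}
y_e&\ge\sum_{\eta,\omega}\eta\,\pi_e(\eta,\omega), &
a_ex_e-y_e&\ge\sum_{\eta,\omega}[\omega-\eta]\,\pi_e(\eta,\omega),\\
a_ex_e&\ge\sum_{\eta,\omega}\omega\,\pi_e(\eta,\omega), &
a_e(v_e-x_e)&\ge\sum_{\eta,\omega}[a_ev_e-\omega]\,\pi_e(\eta,\omega).
\end{aligned} \tag{3}
$$

The last inequality is omitted if $v_e=\infty$.

**Theorem 2.** *If $G$ has treewidth less than $w$, then this system is an extended formulation of $P$ of size*

$$
\big(m\,\kappa\,\min\{\beta(G),\rho\}\big)^{O(w)}.
$$

*Given the tree decomposition, it can be constructed in time polynomial in this bound and in the length of the input.*

*Proof.* Let $(y,x)$ be basic. Set $\pi_e([y_e],[a_ex_e])=1$ for each arc. At each other member of $\mathcal F$, set to one the variable given by the states of $y$ at its children. These variables exist by Lemma 3. Set all remaining variables to zero. Since $\alpha\ge[\alpha]$ for $\alpha\ge0$, all constraints hold. By Proposition 1 the projection of the system contains $P$.

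For the reverse inclusion, introduce $u_e=a_ex_e$, $s_e=u_e-y_e$ and, when $v_e$ is finite, $\bar s_e=a_ev_e-u_e$. Then $S$ corresponds to the nonnegative vectors $z=(y,s,u,\bar s)$ that satisfy the flow equations, the equations

$$
y_e+s_e-u_e=0,\qquad u_e+\bar s_e=a_ev_e,
$$

and the conditions $u_e\in a_e\mathbb Z$. The matrix of the equations arises from the incidence matrix of the network by successively appending signed unit rows and columns. It is therefore totally unimodular, and it has at most $4m$ columns. Since $a_e$ divides $\ell$, the conditions on $u_e$ depend only on $\{z/\ell\}$. So Theorem 1 applies to $z/\ell$ with $q=4(4m)^3=Q/\ell$.

Now let $(y,x,\pi)$ satisfy the system. Choose one variable of $E$ at random, with probabilities $\pi_E$. Proceed downward. When $F$ has been assigned the state $\sigma$, choose among the variables of $F$ that produce $\sigma$, with probabilities proportional to their values. By induction, every variable is chosen with probability equal to its value.

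The outcome gives a pair $(\eta_e,\omega_e)$ for each arc. States add along the tree and $\Sigma_E=\{[b]\}$, so $\eta$ satisfies the flow equations modulo $Q$. Hence the random vector $r$ with components

$$
\big(\eta_e,\ [\omega_e-\eta_e],\ \omega_e,\ [a_ev_e-\omega_e]\big)
$$

satisfies $r/\ell\in R$, where the last component is omitted if $v_e=\infty$. The inequalities (3) say that the vector $z$ associated with $(y,x)$ satisfies $z\ge\mathbb E[r]$. It also satisfies the equations exactly. By Theorem 1, $(y,x)\in P$.

The size bound follows from Lemma 3. To construct the lists we need either the bonds or the residues of the numbers $b(U)$. The bonds can be listed in polynomial time per bond, see Tsukiyama, Shirakawa, Ozaki and Ariyoshi (1980). The residues can be listed by adding one node at a time. □

**Example (continued).** A network with two nodes has $\beta(G)=1$ and $w=2$. Theorem 2 gives compact formulations for the equal-capacity single node model with an equation or with an inequality in either direction, and with any number of inflow and outflow arcs. □

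## 4 Counting Bonds

Both $K_{2,t}$ and $L_t$ have at least $2^t$ bonds. In $K_{2,t}$ we separate the two hubs and distribute the other nodes arbitrarily. In $L_t$ we put one node of each layer on each side. We show that these two graphs are the only obstructions to having few bonds.

Throughout this section $t\ge3$ and $G$ has neither a $K_{2,t}$ minor nor an $L_t$ minor. The analysis of crossing edges between two paths is related to arguments of Ding (2017) for graphs and of Huczynska and Vatter (2006) for permutations, but it does not use their results.

**Lemma 4.** *Let $T$ be a tree in $G$ with fewer than $t$ leaves. Let $C_1,\dots,C_N$ be disjoint connected node sets outside $T$. For each $k$, let $I_k$ be a path in $T$ with at least one edge, both of whose ends have a neighbor in $C_k$. Then some path of $T$ contains at least $N/(4t^2)-1$ of the $I_k$ that are pairwise node-disjoint.*

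*Proof.* Every edge $e$ of $T$ lies in fewer than $t$ of the $I_k$. Otherwise the two components of $T-e$ and the corresponding sets $C_k$ would give a $K_{2,t}$ minor.

The degrees of the nodes of degree at least three in $T$ sum to less than $3t$. So at most $3t^2$ of the $I_k$ contain such a node. Deleting these nodes from $T$ leaves fewer than $2t$ paths, and one of them contains at least $(N-3t^2)/(2t)$ of the $I_k$.

Each node of this path lies in fewer than $2t$ of these intervals. The intervals can therefore be divided into $2t$ classes of pairwise disjoint intervals. We take a largest class. □

**Lemma 5.** *If $\{A,B\}$ and $\{A',B'\}$ are bonds of $G$, then $G[A\cap A']$ has at most $17t^6$ components.*

*Proof.* Call $A\cap A'$, $A\cap B'$, $B\cap A'$ and $B\cap B'$ the *cells*. We may assume that $A\cap A'\neq\emptyset$.

If $A\cap B'$ or $B\cap A'$ is empty, then $A\cap A'$ equals $A$ or $A'$ and is connected. If $B\cap B'$ is empty, then every component of $G[A\cap A']$ has a neighbor in each of the disjoint connected sets $B$ and $B'$. In that case there are fewer than $t$ components. So assume that all four cells are nonempty.

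Contract each component of each cell to a node. The new graph still excludes both minors, both partitions are still bonds, and every cell is now a stable set. Let $N=|A\cap A'|$ in the new graph.

Each of $A,B,A',B'$ is connected and consists of two nonempty stable cells. So each of its nodes has a neighbor in its other cell. Applying this to $A'$ and $B'$, we see that every node of $A$ has a neighbor in $B$. A spanning tree $T_A$ of $G[A]$ therefore has fewer than $t$ leaves. Otherwise its leaves, the set of its inner nodes and the set $B$ would give a $K_{2,t}$ minor. The same holds for spanning trees $T_B$ and $T_{A'}$.

At least $N-t$ nodes $p\in A\cap A'$ are inner nodes of $T_{A'}$. Each such $p$ has two neighbors in $B\cap A'$. Let $I_p$ be the path between them in $T_B$. Since $B\cap A'$ is stable, $I_p$ has an inner node $z_p\in B\cap B'$. This node has a neighbor $p^*\in A\cap B'$, and $p^*\ne p$. Let $J_p$ be the path from $p$ to $p^*$ in $T_A$.

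Apply Lemma 4 to $T_B$, the sets $\{p\}$ and the paths $I_p$. We obtain $N_1\ge(N-t)/(4t^2)-1$ indices for which the $I_p$ are disjoint subpaths of one path $\Pi_B$. For these indices, apply Lemma 4 to $T_A$, the node sets of the $I_p$ and the paths $J_p$. We obtain $N_2\ge N_1/(4t^2)-1$ indices for which, in addition, the $J_p$ are disjoint subpaths of one path $\Pi_A$.

Suppose that $N_2>(t-1)^2$. By the Erdős–Szekeres theorem, $t$ of these indices occur in the same order on $\Pi_A$ and $\Pi_B$, after reversing $\Pi_B$ if necessary. For each of them, the edge $p^*z_p$ crosses one of the two edges from $p$ to the ends of $I_p$. Here two edges cross if their ends occur in opposite orders on the two paths.

For each of these $t$ crossing pairs, delete one edge of $\Pi_A$ between its two ends on $\Pi_A$, and do the same on $\Pi_B$. Each path falls into $t+1$ pieces. Contracting the pieces gives an $L_t$ minor, a contradiction.

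Hence $N_2\le(t-1)^2$. It follows that $N_1+1\le4t^4$ and $N\le16t^6+t\le 17t^6$. □

We use two known results. A graph without a $K_{2,t}$ minor has treewidth at most $2t-2$, see Bodlaender, van Leeuwen, Tan and Thilikos (1997). A family of subsets of $V$ *shatters* $W\subseteq V$ if every subset of $W$ is the intersection of $W$ with a member of the family. A family that shatters no set of more than $k$ elements has at most $(|V|+1)^k$ members, see Sauer (1972).

**Theorem 3.** *If the connected graph $G$ has neither a $K_{2,t}$ minor nor an $L_t$ minor, where $t\ge3$, then $\beta(G)\le|V|^{O(t^7\log t)}$.*

*Proof.* Suppose that the sides of the bonds shatter a set $W$ of $k$ nodes. It suffices to show that $k=O(t^7\log t)$.

We first find a set $Z$ with $|Z|\le k/2$ such that every component of $G-Z$ has fewer than $4t$ nodes of $W$. Root a tree decomposition with bags of at most $2t$ nodes. As long as possible, choose a lowest bag whose subtree contains at least $4t$ undeleted nodes of $W$. Add this bag to $Z$ and delete all nodes that occur in its subtree.

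Each step adds at most $2t$ nodes to $Z$ and deletes at least $4t$ nodes of $W$, so $|Z|\le k/2$. A component of $G-Z$ either survives to the end or is deleted within the subtree of one child of a chosen bag. In both cases it has fewer than $4t$ nodes of $W$.

Choose $2^k$ sides with distinct intersections with $W$. At least $2^{k/2}$ of them have the same intersection with $Z$. Fix one of these, $A$, and let $A'$ be any other. The symmetric difference of $A$ and $A'$ avoids $Z$ and is the union of two cells. By Lemma 5 it is covered by at most $34t^6$ components of $G-Z$. So $A$ and $A'$ differ in at most $136t^7$ nodes of $W$. Therefore

$$
2^{k/2}\le(k+1)^{136t^7},
$$

which gives $k=O(t^7\log t)$. □

## 5 Lower Bounds

For positive integers $c_0,c_1,\dots,c_t$ with $c_0\le\sum_{k=1}^tc_k$, let

$$
K=\operatorname{conv}\Big\{\zeta\in\{0,1\}^t:\sum_{k=1}^tc_k\zeta_k=c_0\Big\}.
$$

Deciding whether $K$ is nonempty is the NP-complete subset sum problem. For suitable coefficients, every extended formulation of $K$ has size $2^{\Omega(\sqrt t)}$, see Pokutta and Van Vyve (2013) and Avis and Tiwary (2015). The first construction below is the familiar reduction to fixed-charge transportation with two sources.

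**Theorem 4.** *Suppose that the connected graph $G$ has a $K_{2,t}$ minor or an $L_{2t}$ minor. Then there is a network with underlying graph $G$, at most two arcs per edge, equal capacities and $v_e=1$ for all $e$, such that a face of $P$ projects onto $K$.*

*Proof.* We first treat the two graphs themselves. In both cases the network is acyclic, it has two sources without entering arcs, and every other node has positive demand. The common capacity is the total demand.

Every node other than the sources needs an entering arc with $x_e=1$. Hence

$$
\sum_{e\in E}x_e\ge|V|-2 \tag{4}
$$

is valid. Equality holds exactly when each of these nodes has one open entering arc. The open arcs then form two trees rooted at the sources. Such a choice is feasible if and only if the demand in each tree equals the supply of its root.

*Case 1.) $G=K_{2,t}$.* The hubs are the sources, with supplies $c_0$ and $\sum_{k=1}^tc_k-c_0$. The $k$th remaining node has demand $c_k$. Let $\zeta_k$ be the variable $x_e$ of the arc from the first hub to this node. The face defined by (4) projects onto $K$.

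*Case 2.) $G=L_{2t}$.* Direct every edge toward the higher layer. Let

$$
C=4t+\sum_{k=1}^tc_k,\qquad D=2t+C+c_0 .
$$

Give every node in layers $1,\dots,2t$ a demand of one. For $k=1,\dots,t$, add $c_k$ to the demand of $(2k-1,1)$ and add $D$ to the demand of $(2k,2)$. Finally add $C$ to the demand of $(2t,1)$. Source $(0,1)$ supplies $D$, and source $(0,2)$ supplies the rest.

Consider a point of $S$ that satisfies (4) at equality. The tree of $(0,1)$ contains no node $(2k,2)$ with $k\ge1$, since these nodes have demand $D+1$. It does contain $(2t,1)$, since otherwise its demand would be at most $C<D$. So both trees reach the last layer, and each has exactly one node in every layer.

Let $\zeta_k$ be the variable $x_e$ of the arc from $(2k-1,1)$ to $(2k,1)$. The first tree contains $(2k-1,1)$ exactly when $\zeta_k=1$, so its demand is $2t+C+\sum_kc_k\zeta_k$. Thus $\sum_kc_k\zeta_k=c_0$. Conversely, every binary solution of this equation defines two disjoint paths with the correct demands. So the face projects onto $K$.

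Now let $G$ have one of the two graphs as a minor, with disjoint connected sets representing its nodes. Place each demand or supply at one node of the corresponding set. Represent each arc above by one arc between the corresponding sets. Give the edges inside each set an arc in both directions, and give every other edge one arbitrary arc.

Pass to the face on which $x_e=0$ for these last arcs. On this face the representing arcs carry a feasible solution of the network above. Conversely, every such solution extends along a spanning tree of each set, because no more than the total demand passes through a set. Hence (4), written for the smaller network and its representing arcs, defines a further face that projects onto $K$. □

In Cases 1 and 2 the network has $O(t)$ arcs and is constructed in polynomial time. The minimum of $\sum_ex_e$ attains the bound in (4) if and only if $K\ne\emptyset$.

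## 6 The Case $a_e=a$ for all $e\in E$

We can now state the classification.

**Theorem 5.** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent.*

1. *There is a $t$ such that $\mathcal G$ contains neither $K_{2,t}$ nor $L_t$.*
2. *The number of bonds of the connected graphs in $\mathcal G$ is bounded by a polynomial in their number of nodes.*
3. *There is a polynomial $f$ such that, for every network with equal capacities and $G\in\mathcal G$, and for all $b$ and $v$, $P$ has an extended formulation of size at most $f(m)$.*

*If these conditions hold, the formulation can be constructed in polynomial time, and linear optimization and separation over $P$ are polynomially solvable. If they fail, there are networks with $G\in\mathcal G$, equal capacities and $v_e=1$ that require size $2^{\Omega(\sqrt m)}$, and linear optimization over such networks is NP-hard.*

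*Proof.* Suppose that statement 1 holds. We may assume that $t\ge3$. Theorem 3 gives statement 2. The treewidth is at most $2t-2$ and $|V|\le m+1$, so Theorem 2 gives a formulation of size $(\kappa m)^{O(t^9)}$. With $\kappa=1$ this is statement 3. For fixed $t$ the tree decomposition can be found in linear time, see Bodlaender (1996). Optimization and separation then reduce to linear programs of polynomial encoding length.

Suppose that statement 1 fails. Since $\mathcal G$ is minor-closed, it contains every $K_{2,t}$ or every $L_t$. These graphs have exponentially many bonds, so statement 2 fails. An extended formulation of $P$ yields one for any projection of a face, with no additional inequalities. The remaining claims therefore follow from Section 5. □

Neither family in statement 1 can be omitted. The graph $K_{2,t}$ has no two disjoint cycles and hence no $L_3$ minor. The graph $L_t$ has no $K_{2,5}$ minor, since it is a subgraph of a type-I graph in the sense of Ding (2017).

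The proof also gives bounds for a single graph. If $t\ge3$ is the least integer for which $G$ has neither minor, then the worst-case size over equal-capacity networks on $G$ lies between $2^{\Omega(\sqrt t)}$ and $m^{O(t^9)}$.

Theorem 2 gives the following cases directly, and it allows unequal capacities.

**Corollary 1.** *$P$ has an extended formulation of size polynomial in $m$ and $\kappa$, for arbitrary $v$, in each of the following cases.*

1. *$G$ is outerplanar or a wheel.*
2. *$G$ has a fixed number of nodes.*
3. *$G$ has fixed treewidth, and all but a fixed number of the demands are multiples of $g$.*

*If $G$ has fixed treewidth and $b$ is integral, then there is a formulation of size polynomial in $m$ and $\ell$.*

*Proof.* An outerplanar graph has treewidth at most two. In a drawing with its nodes on a circle and no crossing edges, the sides of a bond are intervals of the circle. So $\beta(G)\le|V|^2$. A wheel has treewidth three, and the side of a bond that avoids the hub is an interval of the rim. In the second case both $\beta(G)$ and the treewidth are bounded. In the third case $\rho$ is bounded. For integral $b$ we have $\rho\le g$, so $\kappa\rho\le\ell$. □

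A path together with one node adjacent to all of its nodes is outerplanar. The first case thus includes lot-sizing with a common batch size, backlogging, several suppliers, sales, and batch charges on stock, with arbitrary bounds on all numbers of batches. It also includes equal-capacity facility location on a line or a ring with up to $v_i$ facilities at site $i$. For unbounded numbers of facilities, Tsidulko (2026) shows that this problem is polynomially solvable on paths and NP-hard on trees. This agrees with Theorem 5, since a star together with a common source contains $K_{2,t}$. The second case of the corollary covers the relaxations obtained by merging a network into any fixed number of nodes.

Some dependence on $\kappa$ is unavoidable. With two nodes, demand $c_0$, capacities $c_k$ and $v_k=1$, the face of $P$ on which $y_k=c_kx_k$ for all $k$ projects onto $K$.

The degrees of our polynomials are large, and we have not tested the formulations computationally. We also do not give the facets of $P$ in the original variables. It remains open to find them for outerplanar networks, and to close the gap between the linear and the cubic bound on the modulus in Theorem 1.
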